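\documentclass[a4paper]{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[chapter]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\bB}{\mathbb B}
\newcommand{\fg}{\mathfrak g}
\begin{document}
\title{Galerkin Approximations of the Navier--Stokes Equation on Closed Manifolds:\\ Controllability by a Fixed Set of Low Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a closed connected oriented Riemannian manifold of dimension two or three. We prove that there is a finite set of Stokes modes, depending only on $X$, whose forcing makes every spectral Galerkin approximation containing them exactly controllable, in any time and for any viscosity. Suppose in addition that the Hodge Laplacian preserves the space of Killing fields, and restrict to flows orthogonal to that space. Then, for all large cutoffs, the same forces also prescribe the differential of the solution map at a point, apart from its determinant. In this case white noise in these modes, with a positive definite dissipation, gives the approximation a positive Lyapunov exponent at small viscosity.
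\end{abstract}
\tableofcontents

\chapter{Introduction}

A. Agrachev and A. Sarychev \cite{AS05} began the study of fluids on the torus that are controlled through a few Fourier modes. S. Rodrigues \cite{Rod} carried it to the rectangle with Lions boundary conditions. He showed that eight modes exactly control every member of an exhausting sequence of Galerkin approximations, so that the number of controls does not grow with the order of the approximation. We prove that a fixed finite number of modes suffices on every closed oriented Riemannian manifold of dimension two or three.

Throughout, $X$ is a smooth closed connected oriented Riemannian manifold of dimension $d\in\{2,3\}$. On $X$ we consider the system
\begin{align*}
u_t+\nabla_uu+\nabla p+\nu\Delta u&=F(x)+v(t,x),\\
\nabla\cdot u&=0.
\end{align*}
Here $\Delta\geq0$ is the \emph{Hodge Laplacian}, $\nu\geq0$ is the \emph{viscosity}, $F$ is a given force, and the \emph{control} $v(t,\cdot)$ takes its values in a finite-dimensional space $G$. Let $H_\Lambda$ be the span of the solenoidal eigenfields of $\Delta$ with eigenvalue at most $\Lambda^2$, and let $\Pi_\Lambda$ be the orthogonal projection onto it. The \emph{Galerkin approximation} with cutoff $\Lambda$ is
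\begin{equation}\label{gal}
\dot u+\Pi_\Lambda\nabla_uu+\nu\Delta u=\Pi_\Lambda(F+v(t)),\qquad u\in H_\Lambda,\quad v(t)\in G.
\end{equation}

On flat tori, the Lie rank condition and the controllability of such systems are due to E and Mattingly \cite{EM}, Romito \cite{Rom}, and Agrachev and Sarychev \cite{AS05}. Saturating sets for the round sphere and for generic analytic discs were found in \cite{AS08}, and for three-dimensional boxes in \cite{PR}. These proofs start from explicit formulas for products of eigenfunctions. The controllability of Galerkin approximations on other domains is recorded as an open problem in the introduction of \cite{AS08}.

On a general manifold there are no such formulas, and the product of two modes may have infinitely many components. The truncation then changes the Lie brackets. Even if the brackets of the full equation are known to be dense, it remains to be shown that the truncated brackets reach the last modes retained.

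Chapter \ref{Ch:S} fixes the spaces and operators. In Chapter \ref{Ch:F} we study a flat model, in which $H_\Lambda$ is replaced by a space of band-limited fields on $\mathbb R^d$. In Chapter \ref{Ch:B} we show that this model describes \eqref{gal} at the length scale $1/\Lambda$. It follows that a subspace closed under the nonlinearity is the whole of $H_\Lambda$ as soon as it is nearly so, in a sense made precise there.

In Chapter \ref{Ch:Sat} we prove the central result, Theorem \ref{T:sat}: \emph{there is $\Lambda_0=\Lambda_0(X)$ such that $H_{\Lambda_0}$ generates $H_\Lambda$ under the truncated nonlinearity for every $\Lambda\geq\Lambda_0$}. We also prove that any $G$ that saturates the full equation in the $C^\infty$ topology saturates all sufficiently large approximations.

In Chapter \ref{Ch:L} we assume that $\Delta$ preserves the space of Killing fields, and we work orthogonally to that space. This covers all manifolds without nonzero Killing fields and all manifolds of constant curvature. We prove that, \emph{for large $\Lambda$, the linearizations of the nonlinear term generate $\mathfrak{sl}(H_\Lambda)$} (Theorem \ref{T:sl}).

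In Chapter \ref{Ch:C} we deduce that \emph{\eqref{gal}, with $G=H_{\Lambda_0}$, is exactly controllable in any time, for all $\Lambda\geq\Lambda_0$ and $\nu\geq0$} (Theorem \ref{T:con}). Under the assumptions of Chapter \ref{Ch:L}, the differential of the solution map is controllable as well (Theorem \ref{T:jet}). Under the same assumptions, and with a positive definite dissipation, random forcing of $H_{\Lambda_0}$ gives a positive Lyapunov exponent at small viscosity (Theorem \ref{T:chaos}).

The last statement uses the criterion of Bedrossian, Blumenthal and Punshon-Smith \cite{BBP}. That criterion was verified for Galerkin approximations on rectangular two-dimensional tori in \cite{BP}, by a computer-assisted proof. A different approach to the exponents of Galerkin systems is developed in \cite{HS}.

We do not treat manifolds with boundary. Our thresholds for $\Lambda$ come from compactness arguments and are not explicit.

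\chapter{The Spaces and the Operators.}\label{Ch:S}

\section{The Phase Space.}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2$. Let
$$\Def u(a,b):=\tfrac12(\nabla_au\cdot b+\nabla_bu\cdot a),$$
and let $\cK:=\ker\Def$ be the finite-dimensional space of Killing fields. Korn's inequality gives
\begin{equation}\label{korn}
\|u\|\leq C\|\Def u\|\qquad\text{for }u\perp\cK.
\end{equation}
The phase space $H$ is chosen in one of two ways.
\begin{itemize}
\item[(I)] $H$ is the space of all solenoidal $L^2$ fields.
\item[(II)] We assume that $\Delta\cK\subseteq\cK$, and $H$ is the space of solenoidal $L^2$ fields orthogonal to $\cK$.
\end{itemize}
Killing fields satisfy $\Delta K=2\operatorname{Ric}K$, so the assumption in (II) holds in constant curvature. It also holds when $\cK=\{0\}$. Unless we say otherwise, both cases are allowed.

Let $P$ be the orthogonal projection onto $H$. It is a pseudodifferential operator of order zero that commutes with $\Delta$. Fix an orthonormal basis $(e_j)$ of $H$ with $\Delta e_j=\omega_j^2e_j$ and $\omega_j\geq0$. Put $H_\Lambda:=\operatorname{span}\{e_j\mid\omega_j\leq\Lambda\}$. We assume that $F\in H$.

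\section{The Operators $L_a$ and $B_a$.}

For smooth $a,b\in H$ put
$$L_ab:=P(\nabla_ab+\nabla_ba).$$
For $a\in H_\Lambda$, let $B_a$ be the operator $\Pi_\Lambda L_a$ on $H_\Lambda$. The nonlinear term of \eqref{gal} is $\frac12B_uu$, and its differential at $u$ is $B_u$. We extend these operations bilinearly to complex fields. Integration by parts gives
\begin{equation}\label{weak}
(L_ab,w)=-2\int_X\Def\bar w(a,b)\,dx\qquad\text{for smooth }w\in H.
\end{equation}
The same computation shows that $\nabla_uu\perp\cK$. So in case (II) the space $H$ is invariant under the Navier--Stokes equation.

\begin{Lemma}\label{steady}
The basis can be chosen so that $L_{e_j}e_j=0$ for every $j$. Moreover, $\tr B_a=0$ for all $a\in H_\Lambda$.
\end{Lemma}
\begin{proof}
Call $e$ steady if $\nabla_ee$ is a gradient, and recall that $(\nabla_ee)^\flat=\iota_ede^\flat+\frac12d|e|^2$. Harmonic fields are steady. If $d=2$, any other eigenfield has a stream function $\psi$ that is an eigenfunction. Then $\iota_ede^\flat$ is a multiple of $\psi\,d\psi$, so $e$ is steady.

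If $d=3$, a solenoidal eigenspace with positive eigenvalue is the orthogonal sum of two eigenspaces of curl, and on these $\iota_ede^\flat=0$. This settles case (I).

In case (II), choose an orthonormal basis $(K_i)$ of the Killing fields in the eigenspace that diagonalizes the form $(\operatorname{curl}K,K')$. Each $K_i$ is steady, since $\nabla_KK=-\frac12\nabla|K|^2$. The spaces $\operatorname{span}\{K_i,\operatorname{curl}K_i\}$ are mutually orthogonal and invariant under curl. They consist of steady fields. Indeed, if such a space is a plane, it contains three distinct lines of steady fields, and a quadratic map on a plane that vanishes on three lines is zero. The orthogonal complement of these spaces is invariant under curl. So the required basis exists.

Finally, $\tr B_a=\sum_{\omega_j\leq\Lambda}(\nabla_{e_j}a,e_j)=-\sum_{\omega_j\leq\Lambda}(a,\nabla_{e_j}e_j)=0$.
\end{proof}

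\begin{Definition}
A subspace $M\subseteq H_\Lambda$ is a {\bf subalgebra} if $B_ab\in M$ for all $a,b\in M$. A subset {\bf generates} $H_\Lambda$ if it lies in no proper subalgebra.

A finite-dimensional space $G\subset H\cap C^\infty$ is {\bf smoothly saturating} if the smallest linear space containing $G$ and closed under $(a,b)\mapsto L_ab$ is dense in $H\cap C^\infty$ for the $C^\infty$ topology.
\end{Definition}

\section{Auxiliary Material on Spectral Projections.}

Let $\bB$ be the open unit ball of $\mathbb R^d$. Let $\pi(\xi)$ be the orthogonal projection of $\mathbb C^d$ onto $N_\xi:=\{z\mid z\cdot\xi=0\}$, and let $\Pi_*$ be the Fourier multiplier $\mathbf 1_\bB(\xi)\pi(\xi)$.

Fix a point $x\in X$ and an orthonormal frame at $x$. For a tensor field $S$, let $S^h(y)$ denote its components in normal coordinates at the point $\exp_x(hy)$. An integral kernel $K$ is rescaled to $h^dK^h(y,z)$.

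We use the following standard facts; see \cite[Ch.~14]{Zw} and \cite[Chs.~VII, XII]{Tay}. Their proofs are the same for systems with scalar principal symbol as for scalar operators.

\begin{itemize}
\item[(A1)] Let $\Delta'$ be $\Delta$, or $\nabla^*\nabla$ on a tensor bundle. Let $f\in C_c^\infty([0,\infty))$ be constant near $0$. Then $f(h\sqrt{\Delta'})$ is a semiclassical pseudodifferential operator with principal symbol $f(|\xi|)$. Wherever this function is locally constant, it is the full symbol up to $O(h^\infty)$. The kernel and its $h\nabla$-derivatives are
$$O\big(h^{-d}(1+\operatorname{dist}(x,x')/h)^{-m}\big)\qquad\text{for every }m.$$
The rescaled kernel converges locally uniformly to that of $f(|D|)$, uniformly in the centre. For $0<h\leq1$ these operators form a bounded subset of the class $\Psi^0=\Psi^0_{1,0}$.

\item[(A2)] (Bernstein inequalities and local Weyl law.) For $u\in H_{1/h}$ and $h\leq1$,
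$$\|\nabla^mu\|\leq C_mh^{-m}\|u\|,\qquad\|\nabla^mu\|_\infty\leq C_mh^{-m-d/2}\|u\|.$$
The rescaled kernel of $\Pi_{1/h}$ converges in $C^\infty_{loc}$ to that of $\Pi_*$, uniformly in the centre.

\item[(A3)] (Egorov's theorem.) Let $L=\nabla_a+R$ with $R\in\Psi^0$, and let $\Phi_a^t$ be the lift to $T^*X$ of the flow of $a$. If $Q\in\Psi^0$, then $e^{-tL}Qe^{tL}\in\Psi^0$. Modulo $\Psi^{-\infty}$, its symbol is supported in the image under $\Phi_a^t$ of the support of the symbol of $Q$. All bounds are uniform when $t,a,R,Q$ stay in bounded sets.
\end{itemize}

Fact (A3) applies to $L_a$. Indeed, on $H$ we have $L_a=\nabla_a+R$ with $Ru=[P,\nabla_a]u+P\nabla_ua$, and the commutator has order zero. This description of the linearized Euler equation at high frequency goes back to \cite{FV,LH}.

For a subspace $V$ with orthonormal basis $(p_i)$, we define its \emph{density} by $\rho_V(x):=\sum_i|p_i(x)|^2$. By (A2),
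\begin{equation}\label{weyl}
\Lambda^{-d}\rho_{H_\Lambda}\to c_d>0\quad\text{uniformly on $X$, as }\Lambda\to\infty.
\end{equation}

\chapter{The Flat Model.}\label{Ch:F}

\section{Plane Waves.}

Let $\cH\subset L^2(\mathbb R^d,\mathbb C^d)$ be the range of $\Pi_*$. For $\zeta,u\in\cH$ put
$$\cB_\zeta u:=\Pi_*\big((\zeta\cdot\nabla)u+(u\cdot\nabla)\zeta\big).$$
In Fourier variables the kernel of $\cB_\zeta$ is bounded by $C|\hat\zeta(\xi-\eta)|$ on $\bB\times\bB$. So $\cB_\zeta$ is a Hilbert--Schmidt operator.

Let $0<|k|<1$ and $b\in N_k$, and let $c_\varepsilon$ be a smooth approximate identity with shrinking support. The fields
\begin{equation}\label{wave}
\zeta^\varepsilon(y)=\int c_\varepsilon(l-k)\,\pi(l)b\,e^{il\cdot y}\,dl
\end{equation}
belong to $\cH$ for small $\varepsilon$. Together with their gradients, they converge boundedly and locally uniformly to $be^{ik\cdot y}$. Hence $\cB_{\zeta^\varepsilon}$ converges strongly to the operator $\cB_{k,b}$ given by
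\begin{gather*}
\widehat{\cB_{k,b}u}(\eta+k)=i\,\mathbf 1_\bB(\eta+k)\,t_{k,b}(\eta)\hat u(\eta),\\
t_{k,b}(\eta)z:=\pi(\eta+k)\big[(b\cdot\eta)z+(z\cdot k)b\big].
\end{gather*}
If $b$ is real and $k\to0$ orthogonally to $b$, these operators converge strongly to $b\cdot\nabla$.

Let $k$ and $\eta$ be linearly independent, and put $\xi=\eta+k$. Let $\perp$ denote rotation by a right angle in their plane. If $d=3$, let $\mathbf n$ be a unit normal to that plane. Since $\eta^\perp\cdot k=-k^\perp\cdot\eta$, we find
\begin{equation}\label{t}
\begin{gathered}
t_{k,k^\perp}(\eta)\eta^\perp=(k^\perp\cdot\eta)\frac{|\eta|^2-|k|^2}{|\xi|^2}\,\xi^\perp,\\
t_{k,k^\perp}(\eta)\mathbf n=(k^\perp\cdot\eta)\mathbf n,\qquad
t_{k,\mathbf n}(\eta)z=(z\cdot k)\mathbf n.
\end{gathered}
\end{equation}

\section{Irreducibility. Products.}

\begin{Lemma}\label{irr}
The only closed subspaces of $\cH$ invariant under all the $\cB_\zeta$ are $\{0\}$ and $\cH$.
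\end{Lemma}
\begin{proof}
Such a subspace $W$ is invariant under all $\cB_{k,b}$ and under the bounded operators $b\cdot\nabla$. It is therefore translation invariant. So $W=\{u\mid\hat u(\xi)\in W(\xi)\text{ a.e.}\}$ for a measurable field of subspaces $W(\xi)\subseteq N_\xi$.

Let $0\neq u\in W$ and put $U=\{\hat u\neq0\}$. By Fubini's theorem, for almost every $(\eta,k)\in U\times\bB$ with $\eta+k\in\bB$, all the vectors $t_{k,b}(\eta)\hat u(\eta)$, $b\in N_k$, lie in $W(\eta+k)$. By \eqref{t}, they span $N_{\eta+k}$ provided that $k$ is not parallel to $\eta$, $|k|\neq|\eta|$ and $k\cdot\hat u(\eta)\neq0$. These conditions hold for almost every $k$.

Thus, for almost every $\eta\in U$, we have $W(\xi)=N_\xi$ almost everywhere on $\bB\cap(\eta+\bB)$. This set contains a neighbourhood of $0$. Repeating the argument with that neighbourhood in place of $U$ gives $W=\cH$.
\end{proof}

\begin{Lemma}\label{prod}
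Let $S$ be a symmetric $2$-tensor field and $u$ a vector field on $\mathbb R^d$. Suppose that both are bounded, with Fourier transforms supported in $\overline\bB$.
\begin{itemize}
\item[(a)] If $\int S(\zeta,w)\,dy=0$ for all $\zeta,w\in\cH$, then $S=0$.
\item[(b)] If $\int\Def w(\zeta,u)\,dy=0$ for all $\zeta,w\in\cH$, then $u=0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\Omega$ be a real antisymmetric matrix, and take $w=\Omega\nabla g$ with $\hat g\in C_c^\infty(\bB)$. Since $w$ is a Schwartz field, \eqref{wave} allows us to take $\zeta=\Omega\xi\,e^{i\xi\cdot y}$ with $\xi\in\bB$. Put $\vartheta=\xi+k$. The hypotheses say, respectively, that the distributions in $k$
$$\hat S(k)(\Omega\xi,\Omega\vartheta),\qquad
(k\cdot\Omega\xi)(\Omega\vartheta\cdot\hat u(k))+(\vartheta\cdot\hat u(k))(\Omega\vartheta\cdot\Omega\xi)$$
vanish on $\{|\xi+k|<1\}$.

Fix $k_0\in\overline\bB$. The vanishing holds on one neighbourhood of $k_0$ for all $\xi$ near $-k_0/2$. Both expressions are polynomials in $\xi$, so their leading parts vanish on that neighbourhood for all $\xi$ and $\Omega$. The leading parts are $\hat S(\Omega\xi,\Omega\xi)$ and $(\xi\cdot\hat u)|\Omega\xi|^2$. Hence $\hat S$, respectively $\hat u$, vanishes near $k_0$.
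\end{proof}

\section{Two Traces.}

\begin{Lemma}\label{traces}
\begin{itemize}
\item[(a)] There are $\zeta\in\cH$ and $n\geq3$ with $\tr\cB_\zeta^n\neq0$.
\item[(b)] There are $\zeta_1,\dots,\zeta_9\in\cH$ with
$\tr(\cB_{\zeta_9}\cdots\cB_{\zeta_1})+\tr(\cB_{\zeta_1}\cdots\cB_{\zeta_9})\neq0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $k_1,\dots,k_n\in\bB\setminus\{0\}$ have sum zero, and let $b_j\in N_{k_j}$. For $j<n$, take $\zeta_j$ as in \eqref{wave}. For $\zeta_n$, replace $c_\varepsilon$ by a fixed narrow bump equal to $1$ at the origin. Put $\eta_j=\eta_0+k_1+\dots+k_j$, and let $U$ be the set of $\eta_0$ for which all the $\eta_j$ lie in $\bB$.

We integrate the Fourier kernels and let $\varepsilon\to0$. The traces of $\cB_{\zeta_n}\cdots\cB_{\zeta_1}$ and $\cB_{\zeta_1}\cdots\cB_{\zeta_n}$ tend to $i^n$ times
\begin{equation}\label{loops}
\begin{gathered}
\int_U\tr\big[t_{k_n,b_n}(\eta_{n-1})\cdots t_{k_1,b_1}(\eta_0)\big]\,d\eta_0,\\
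\int_U\tr\big[t_{k_1,b_1}(-\eta_1)\cdots t_{k_n,b_n}(-\eta_n)\big]\,d\eta_0,
\end{gathered}
\end{equation}
respectively. In the second integral we changed the sign of the variable. The inner traces are taken on $N_{\eta_0}$.

(a) Take $n=2$, $k_1=-k_2=k$, and $b_1=b_2=b$ real and nonzero. As $k\to0$ orthogonally to $b$, the first integral tends to $(d-1)\int_\bB(b\cdot\eta)^2d\eta\neq0$. So the symmetric form $\tr(\cB_\zeta\cB_{\zeta'})$ is not zero, and $\tr\cB_\zeta^2\neq0$ for some $\zeta$. By Lidskii's theorem, $\cB_\zeta$ has a nonzero eigenvalue. Its eigenvalues $y_i$ are square summable and $\sum y_i^3/(z-y_i)$ has a pole. So the power sums of order at least three cannot all vanish.

(b) Inscribe a regular octagon in a unit circle centred at the origin. Its sides are shorter than $1$. Add a ninth vertex $q$ in the interior of one side, away from the midpoint. Number the vertices $p_0,\,p_1=q,\,p_2,\dots,p_9=p_0$. Put $k_j=p_j-p_{j-1}$ and $b_j=k_j^\perp$.

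Apply \eqref{loops} to the frequencies $rk_j$, with $r<1$. The set $U$ is open and contains $rp_0$. Since both $p_0$ and $-p_0$ are vertices, $U$ lies within distance $\sqrt{1-r^2}$ of $rp_0$. Suppose that (b) is false. Dividing by the volume of $U$ and letting $r\to1$, we find that the two integrands have sum zero at $\eta_j=p_j$.

Put $w_j=k_j^\perp\cdot p_{j-1}=k_j^\perp\cdot p_j$, which is not zero. By \eqref{t}, the two integrands are
$$\prod_jw_j\,\Big[\prod_j\frac{|p_{j-1}|^2-|k_j|^2}{|p_j|^2}+d-2\Big],\qquad
-\prod_jw_j\,\Big[\prod_j\frac{|p_j|^2-|k_j|^2}{|p_{j-1}|^2}+d-2\Big].$$
After cancelling the common nonzero factors, their sum vanishes only if
$$(1-|k_1|^2)(|q|^2-|k_2|^2)=(|q|^2-|k_1|^2)(1-|k_2|^2).$$
The difference of the two sides is $(|k_1|^2-|k_2|^2)(1-|q|^2)$, which is not zero.
\end{proof}

\chapter{Passage to the Flat Model.}\label{Ch:B}

\section{Convergence of Fields and of Operators.}

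In this chapter $h$ runs through a sequence tending to $0$, and $H^h:=H_{1/h}\otimes\mathbb C$. Orthogonal complements are taken in $H^h$. Choose centres $x_h\in X$, with frames.

For a bounded sequence $u_h\in H^h$, we write $u_h\rightharpoonup u$ if $h^{d/2}u_h^h\to u$ locally uniformly on $\mathbb R^d$. By (A2), all derivatives then converge too. We write $u_h\to u$ if in addition $\|u_h\|\to\|u\|$. In that case the mass of $u_h$ outside the ball of radius $Rh$ about $x_h$ is small for $R$ large and $h$ small. The following properties hold.
\begin{itemize}
\item Every bounded sequence has a weakly convergent subsequence, by (A2).
\item If $u_h\to u$ and $w_h\rightharpoonup w$, then $(u_h,w_h)\to(u,w)$.
\item Call \emph{evaluation fields} the elements of $H^h$ that represent the components of the functionals $u\mapsto h^{d/2}\partial^\alpha u^h(y)$. They converge strongly to the corresponding elements of $\cH$. Indeed, their values and their squared norms are derivatives of the rescaled kernel of $\Pi_{1/h}$.
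\item Consequently every weak limit $u$ satisfies $u=\Pi_*u$. Also, every element of $\cH$ is a strong limit, since the evaluation fields span a dense subspace of $\cH$.
\end{itemize}

\begin{Lemma}\label{conv}
Let $\zeta_h\to\zeta$, and put $Y_h=h^{1+d/2}B_{\zeta_h}$. The Hilbert--Schmidt norms of the $Y_h$ are bounded, and $u_h\rightharpoonup u$ implies $Y_hu_h\to\cB_\zeta u$. The trace of a product of two or more such sequences converges to the trace of the corresponding product on $\cH$.
\end{Lemma}
\begin{proof}
The right side of \eqref{weak} defines an operator $B_a$ on $H^h$ for any $L^2$ field $a$, solenoidal or not. By (A2),
$$\|B_a\|_{HS}^2=\sum_{\omega_j\leq1/h}\|B_a^*e_j\|^2\leq4\int_X|a|^2\sum_{\omega_j\leq1/h}|\nabla e_j|^2\,dx\leq Ch^{-d-2}\|a\|^2.$$
The analogous estimate holds on $\cH$. Hence restricting $\zeta_h$ to the ball of radius $Rh$, and $\zeta$ to the ball of radius $R$, changes $Y_h$ and $\cB_\zeta$ by operators of small Hilbert--Schmidt norm.

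After this restriction, $Y_h$ is an integral over $|y|\leq R$ of a finite sum of rank-one operators. These are formed from evaluation fields with $|\alpha|\leq1$, and their coefficients are bounded and convergent. For such operators the assertions follow from the properties above and dominated convergence. Now let $R\to\infty$.
\end{proof}

\section{Thin Subspaces.}

\begin{Definition}
A sequence of subspaces $V_h\subseteq H^h$ is {\bf thin} if $h^d\sup_X\rho_{V_h}\to0$.
\end{Definition}

If $V_h$ is thin, every bounded sequence in $V_h$ converges weakly to $0$, for any choice of centres. Let $Q_h$ be the orthogonal projection onto $V_h$. Then $u_h\to u$ implies $\|Q_hu_h\|^2=(u_h,Q_hu_h)\to0$. Therefore \emph{every element of $\cH$ is a strong limit of elements of $V_h^\perp$}.

The next proposition turns this asymptotic information into exact information.

\begin{Proposition}\label{thin}
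\begin{itemize}
\item[(a)] Let $M_h\subseteq H^h$ be subalgebras with $M_h^\perp$ thin. Suppose that $\|\varphi\|\leq C\|\Def\varphi\|$ on $M_h^\perp$, with $C$ independent of $h$. Then $M_h=H^h$ for small $h$.
\item[(b)] Let $V_h$ be thin and invariant under $B_a$ for all $a\in H^h$. Then $V_h=\{0\}$ for small $h$.
\end{itemize}
\end{Proposition}
\begin{proof}
(a) Otherwise, along a subsequence, there are $\varphi_h\in M_h^\perp$ such that $S_h:=\Def\bar\varphi_h$ has supremum norm $1$. Then $\|\varphi_h\|\leq C$. Choose the centre $x_h$ at a point where $|S_h|=1$.

Let $f\in C_c^\infty([0,\infty))$ equal $1$ near $[0,1]$. Let $f_1$ equal $1$ on $[0,1]$, with $f=1$ near the support of $f_1$. Since $\bar\varphi_h=f_1(h\sqrt\Delta)\bar\varphi_h$, fact (A1) gives
$$S_h=f(h\sqrt{\nabla^*\nabla})S_h+O(h^\infty)\quad\text{in }C^1.$$
By the kernel bounds, the fields $S_h^h$ are locally equicontinuous. A subsequence converges locally uniformly to a field $S$ with $|S|\leq1$, $|S(0)|=1$ and $S=f(|D|)S$. The last identity holds for every such $f$, so $\hat S$ is supported in $\overline\bB$.

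Given $\zeta,w\in\cH$, take $\zeta_h,w_h\in M_h$ converging strongly to them. Since $M_h$ is a subalgebra, \eqref{weak} gives $\int S_h(\zeta_h,w_h)=0$. In the limit, $\int S(\zeta,w)=0$. This contradicts Lemma \ref{prod}(a).

(b) Otherwise take $u_h\in V_h$ with supremum norm $1$, attained at $x_h$. As in (a), a subsequence of $u_h^h$ converges to a bounded field $u\neq0$ with $\hat u$ supported in $\overline\bB$. Given $\zeta,w\in\cH$, take $\zeta_h\to\zeta$ and $w_h\to\bar w$ with $w_h\in V_h^\perp$. Then
$$0=h(B_{\zeta_h}u_h,w_h)=-2\int_Xh\Def\bar w_h(\zeta_h,u_h)\,dx.$$
The fields $h\Def\bar w_h$ are bounded in $L^2$ and $\zeta_h$ converges strongly, so we may pass to the limit. We get $\int\Def w(\zeta,u)=0$, which contradicts Lemma \ref{prod}(b).
\end{proof}

\section{A Zero--One Law.}

\begin{Lemma}\label{zeroone}
Let $Z_h\subseteq H^h$ be subspaces of bounded codimension, and let $V_h\subseteq H^h$ be invariant under $B_a$ for all $a\in Z_h$. Then, along a subsequence, $\dim V_h/\dim H^h$ tends to $0$ or to $1$. If $Z_h=H^h$, then along a subsequence either $V_h$ or $V_h^\perp$ is thin.
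\end{Lemma}
\begin{proof}
The measures $\rho_{Z_h^\perp}dx$ have bounded mass. Pass to a subsequence along which they converge weakly, and let $X'$ be the complement of the set of atoms of the limit. There are countably many atoms and $d\geq2$, so $X'$ is path connected. Put $r_h=\rho_{V_h}/\rho_{H^h}$. This is a continuous function with values in $[0,1]$.

We claim that if $x_h\to x\in X'$ along some subsequence, then the limit points of $r_h(x_h)$ lie in $\{0,1\}$. With these centres, bounded sequences in $Z_h^\perp$ converge weakly to $0$. So every $\zeta\in\cH$ is a strong limit of fields $\zeta_h\in Z_h$.

Let $Q_h$ be the orthogonal projection onto $V_h$. After a diagonal extraction, there is a bounded operator $Q$ on $\cH$ such that $u_h\to u$ implies $Q_hu_h\rightharpoonup Qu$. By Lemma \ref{conv}, the fields $h^{1+d/2}B_{\zeta_h}Q_hu_h$ converge strongly to $\cB_\zeta Qu$. They belong to $V_h$, and therefore
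$$Q\cB_\zeta Q=\cB_\zeta Q\qquad\text{for all }\zeta\in\cH.$$
Thus $\ker(1-Q)$ is invariant. By Lemma \ref{irr}, either $Q=1$, or this kernel is trivial and $\cB_\zeta Q=0$ for all $\zeta$. The common kernel of the $\cB_\zeta$ is trivial by the same lemma, so in the second case $Q=0$.

Now $h^d\rho_{V_h}(x_h)=\sum_i(Q_hk_{h,i},k_{h,i})$, where $k_{h,1},\dots,k_{h,d}$ are the evaluation fields with $y=0$ and $\alpha=0$. These fields converge strongly, and the claim follows.

It follows that, for any compact path in $X'$ and any $\varepsilon>0$, the function $r_h$ takes no value in $[\varepsilon,1-\varepsilon]$ on the path once $h$ is small. Pass to a subsequence along which $r_h$ converges at one point of $X'$. By continuity, $r_h$ then converges to the same value, $0$ or $1$, at every point of $X'$. The first assertion follows from \eqref{weyl} and dominated convergence.

If $Z_h=H^h$, then $X'=X$ is compact and connected. The same argument then gives uniform convergence, which is the second assertion.
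\end{proof}

\chapter{Saturation of the Galerkin Approximations.}\label{Ch:Sat}

\section{Statement and Reduction.}

\begin{Theorem}\label{T:sat}
Let $X$ be a closed connected oriented Riemannian manifold of dimension $2$ or $3$, and let $H$ be as in {\rm(I)} or {\rm(II)}.
\begin{itemize}
\item[(a)] There is $\Lambda_0$ such that $H_{\Lambda_0}$ generates $H_\Lambda$ for every $\Lambda\geq\Lambda_0$.
\item[(b)] If $G$ is smoothly saturating, there is $\Lambda(G)$ such that $\Pi_\Lambda G$ generates $H_\Lambda$ for every $\Lambda\geq\Lambda(G)$.
\end{itemize}
\end{Theorem}

Both parts follow from one proposition.

\begin{Proposition}\label{key}
Let $\Lambda_n\to\infty$, and let $M_n\subseteq H_{\Lambda_n}$ be subalgebras. Suppose that every smooth field in $H$ is the $C^\infty$-limit of a sequence $m_n\in M_n$. Then $M_n=H_{\Lambda_n}$ for all large $n$.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{T:sat}]
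If (a) fails, there are $\Lambda_n\geq n$ and proper subalgebras $M_n\subset H_{\Lambda_n}$ containing $H_n$. This contradicts the proposition, since $\Pi_nu\to u$ in $C^\infty$ for every smooth $u\in H$.

For (b), let $\Lambda_n\to\infty$, and let $M_n$ be the subalgebra generated by $\Pi_{\Lambda_n}G$. The projections $\Pi_\Lambda$ are uniformly bounded on each Sobolev space. By induction, every iterated product of elements of $G$ is the $C^\infty$-limit of the corresponding truncated products. A diagonal argument then gives the hypothesis of the proposition.
\end{proof}

We prove Proposition \ref{key} by contradiction. Passing to a subsequence, assume that every $M_n$ is proper. We drop the index $n$. Define
$$p(u):=\operatorname{dist}_{L^2}(\Pi_\Lambda u,M),\qquad E(\mu):=\sup\{p(u)\mid u\in H_\mu,\ \|u\|\leq1\}.$$
Then $p$ is a seminorm, $E\leq1$ and $E(\Lambda)=1$. For an integer $s\geq1$ put
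$$\sigma:=\sup_{\mu\geq1}\mu^{-s}E(\mu).$$
The equality $E(\Lambda)=1$ and a dyadic spectral decomposition give
\begin{equation}\label{sigma}
\Lambda^{-s}\leq\sigma,\qquad p(u)\leq C_s\,\sigma\,\|u\|_{H^{s+1}}\quad\text{for smooth }u\in H.
\end{equation}
We shall measure all errors against $\sigma$. This prevents them from accumulating between frequency $1$ and frequency $\Lambda$.

\section{Lowering the Frequency.}

\begin{Lemma}\label{lower}
There are $\theta\in(0,1)$ and $C_0$ with the following property. For every $\delta\in(0,1)$ and every $s$ there is $C_1$ such that, for large $n$,
$$E(\mu)\leq C_0E(\theta\mu)+C_1\sigma\qquad\text{for }1\leq\mu\leq(1-\delta)\Lambda.$$
\end{Lemma}
\begin{proof}
{\sc The flows.} Along $\Phi_a^t$ we have $\frac d{dt}|\xi|^2=-2\Def a(\xi,\xi)$. For each nonzero covector $\xi$ there is a smooth solenoidal field $a$ with $\Def a(\xi,\xi)>0$. To construct it, use a chart in which the volume is Lebesgue measure, and cut off the stream function or the vector potential of a suitable trace-free linear field. Subtracting a Killing field does not change $\Def a$, so we may take $a\in H$.

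By compactness there are smooth $a_1,\dots,a_m\in H$ and closed cones $\Gamma_i\subset T^*X\setminus0$, whose interiors cover $T^*X\setminus0$, such that $\Def a_i(\xi,\xi)>0$ on $\Gamma_i$. Replace the $a_i$ by their approximations in $M$, which stay bounded in $C^\infty$. There are then $\tau>0$ and $\theta_0\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{contract}
|\Phi_{a_i}^t\xi|\leq|\xi|\quad(0\leq t\leq\tau),\qquad|\Phi_{a_i}^\tau\xi|\leq\theta_0|\xi|,\qquad\xi\in\Gamma_i.
\end{equation}
Fix operators $\chi_i\in\Psi^0$ whose sum is the identity and whose symbols are supported in $\Gamma_i$, modulo $\Psi^{-\infty}$. Put $\theta=(1+\theta_0)/2$.

\smallskip
{\sc Propagation.} Choose $\varepsilon>0$ with $(1+\varepsilon)^2\theta_0\leq\theta$ and $(1+\varepsilon)^2(1-\delta)\leq1$. Let $u\in H_\mu$ with $\|u\|\leq1$, and put
$$w_i(t):=e^{-tL_{a_i}}P\chi_iu\in H,\qquad0\leq t\leq\tau.$$
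Then $u=\sum_iw_i(0)$ and $\|w_i(t)\|\leq C$. In this proof $C$ denotes constants independent of $s$ and $\delta$, while $C_1$ may depend on both.

Let $f$ be a smooth function equal to $1$ on $[0,1]$ and supported in $[0,1+\varepsilon]$. Since $u=f(\sqrt\Delta/\mu)u$, we have $w_i(t)=Q_te^{-tL_{a_i}}u$, where
$$Q_t=e^{-tL_{a_i}}P\chi_if(\sqrt\Delta/\mu)e^{tL_{a_i}}.$$
By (A1) and (A3), the operators $Q_t$ are bounded in $\Psi^0$. By \eqref{contract}, modulo a bounded subset of $\Psi^{-\infty}$, their symbols are supported in $\{|\xi|\leq(1+\varepsilon)\mu\}$. For $t=\tau$ they are supported in $\{|\xi|\leq\theta_0(1+\varepsilon)\mu\}$.

Let $f_1$ equal $1$ near $[0,1+\varepsilon]$ and be supported in $[0,(1+\varepsilon)^2]$. In each of the products
$$\big(1-f_1(\sqrt\Delta/\mu)\big)Q_t,\qquad\big(1-f_1(\sqrt\Delta/(\theta_0\mu))\big)Q_\tau,$$
the two symbols have disjoint supports. So these products are bounded in $\Psi^{-\infty}$. By the choice of $\varepsilon$,
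\begin{equation}\label{tails}
\|(1-\Pi_\Lambda)w_i(t)\|_{H^{s+1}}+\|(1-\Pi_{\theta\mu})w_i(\tau)\|_{H^{s+1}}\leq C_1,
\end{equation}
uniformly in $n$, $\mu$, $t$ and $u$.

\smallskip
{\sc Truncation.} The field $z_i=\Pi_\Lambda w_i$ solves
$$\dot z_i+B_{a_i}z_i=-\Pi_\Lambda L_{a_i}(1-\Pi_\Lambda)w_i.$$
By \eqref{tails} and \eqref{sigma}, the right side has norm at most $C_1\Lambda^{-s}\leq C_1\sigma$. Since $(B_az,z)=\int\Def a(z,z)$, the operators $e^{tB_{a_i}}$ with $|t|\leq\tau$ have norm at most $C$. They preserve $M$, because $a_i\in M$. Duhamel's formula therefore gives
$$p(w_i(0))\leq Cp(w_i(\tau))+C_1\sigma.$$
Split $w_i(\tau)$ at the frequency $\theta\mu$. By \eqref{tails} and \eqref{sigma},
$$p(w_i(\tau))\leq CE(\theta\mu)+C_1\sigma.$$
Summing over $i$ proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{key}.}

Fix $\delta\in(0,\frac12)$, and take any $s$ with $C_0\theta^s\leq\frac14$. Choose $\mu_0\geq1/\theta$ with $C_1\mu_0^{-s}\leq\frac14$. Lemma \ref{lower} gives
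$$\mu^{-s}E(\mu)\leq\sigma/2\qquad\text{for }\mu_0\leq\mu\leq(1-\delta)\Lambda.$$
The same bound holds for $1\leq\mu\leq\mu_0$ when $n$ is large. Indeed, only finitely many modes $e_j$ are involved. If $m_n\in M_n$ tends to $e_j$ in $C^\infty$, then \eqref{sigma} gives $p(e_j)=p(e_j-m_n)=o(\sigma)$.

Since $\sigma>0$, the supremum defining it can be taken over $\mu>(1-\delta)\Lambda$. Hence $\sigma\leq((1-\delta)\Lambda)^{-s}$, and
$$\limsup_nE\big((1-2\delta)\Lambda\big)\leq\Big(\frac{1-2\delta}{1-\delta}\Big)^s.$$
We may take $s$ arbitrarily large and $\delta$ arbitrarily small. So $E(r\Lambda)\to0$ for every $r\in(0,1)$.

Let $\varphi\in H_\Lambda$ be a unit field orthogonal to $M$. Then $\|\Pi_{r\Lambda}\varphi\|\leq E(r\Lambda)$. By (A2), the Cauchy--Schwarz inequality and \eqref{weyl},
\begin{align*}
\Lambda^{-d/2}|\varphi(x)|&\leq CE(r\Lambda)+\Lambda^{-d/2}\big(\rho_{H_\Lambda}(x)-\rho_{H_{r\Lambda}}(x)\big)^{1/2}\\
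&\leq C(1-r^d)^{1/2}+o(1),
\end{align*}
uniformly in $x$ and $\varphi$. Also $\rho_{M^\perp}(x)\leq d\sup_\varphi|\varphi(x)|^2$. Letting $r\to1$, we conclude that the complexified spaces $M_n^\perp$ are thin.

The projection of $\varphi$ onto $\cK$ is zero in case (II). In case (I) it tends to zero uniformly in $\varphi$, because the Killing fields are limits of elements of $M_n$. By \eqref{korn}, $\|\varphi\|\leq C\|\Def\varphi\|$ for large $n$.

Proposition \ref{thin}(a) now gives $M_n=H_{\Lambda_n}$ for large $n$, which is a contradiction.\qed

\chapter{The Lie Algebra of the Linearized Equation.}\label{Ch:L}

\section{A Lemma from Representation Theory.}

It is a known principle that elements of small rank single out the classical groups; see \cite{GS}. We prove the version that we need, using standard facts from \cite{FH}.

\begin{Lemma}\label{rep}
Fix $r$. Let $V$ be a complex vector space whose dimension is sufficiently large in terms of $r$. Let $\fg\subseteq\mathfrak{sl}(V)$ be an irreducible Lie algebra containing a nonzero element of rank at most $r$. Then
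$$V=V_1\otimes V_2,\qquad\fg=\fg_1\oplus\fg_2,\qquad\fg_i\subseteq\mathfrak{sl}(V_i),\qquad\dim V_2\leq2r,$$
and $\fg_1$ is $\mathfrak{sl}(V_1)$, $\mathfrak{so}(V_1)$ or $\mathfrak{sp}(V_1)$.
\end{Lemma}
\begin{proof}
The algebra $\fg$ is semisimple. Let $\fg_1$ be a simple ideal that does not commute with the given element, and let $\fg_2$ be the sum of the other simple ideals. Then $V=V_1\otimes V_2$, with $V_i$ irreducible under $\fg_i$. Taking a commutator, we obtain a nonzero element $Y_1\otimes1\in\fg_1$ of rank at most $2r$. Hence $\dim V_2\leq2r$ and $\operatorname{rank}Y_1\leq2r$.

The elements of $\fg_1$ of rank at most $2r$ on $V_1$ form a closed algebraic cone, invariant under the adjoint group. By Borel's fixed point theorem, this cone contains a root vector for the highest root $\beta$. Under the corresponding $\mathfrak{sl}_2$, the module $V_1$ has at most $2r$ nontrivial summands, each of dimension at most $2r+1$. So the coroot $h_\beta$ satisfies $\tr_{V_1}h_\beta^2\leq C(r)$.

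Normalize $(\beta,\beta)=2$. Let $\lambda$ be the highest weight of $V_1$, let $\varrho$ be half the sum of the positive roots, and let $\ell$ be the rank of $\fg_1$. Taking the trace of the Casimir operator gives
$$\tr_{V_1}h_\beta^2=2(\lambda,\lambda+2\varrho)\frac{\dim V_1}{\dim\fg_1}.$$
Each simple root occurs in at least $\ell$ positive roots, so $(\lambda,2\varrho)=\sum_{\alpha>0}(\lambda,\alpha)\geq\ell/3$. Also $\dim\fg_1\leq4\ell^2$. Therefore $\dim V_1\leq C'(r)\ell$.

Since $\dim V_1$ is large, so is $\ell$, and $\fg_1$ is classical. For a classical algebra of large rank, every nontrivial irreducible module other than the standard one and its dual has dimension at least $\ell^2/2$. The lemma follows.
\end{proof}

\section{Generation of $\mathfrak{sl}(H_\Lambda)$.}

\begin{Theorem}\label{T:sl}
Assume that $\Delta\cK\subseteq\cK$, and let $H$ be as in {\rm(II)}. There is $\Lambda_1\geq\Lambda_0$ such that, for every $\Lambda\geq\Lambda_1$, the operators $B_a$, $a\in H_\Lambda$, generate the Lie algebra $\mathfrak{sl}(H_\Lambda)$.
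\end{Theorem}
\begin{proof}
Let $\fg_h$ be the complex Lie algebra generated by the $B_a$, $a\in H^h$. By Lemma \ref{steady}, $\fg_h\subseteq\mathfrak{sl}(H^h)$. It suffices to prove that equality holds eventually along any sequence $h\to0$.

\smallskip
{\sc Irreducibility.} Suppose that there are proper nonzero invariant subspaces $V_h$ for infinitely many $h$. By Lemma \ref{zeroone}, we may assume that $V_h$ or $V_h^\perp$ is thin. The first case contradicts Proposition \ref{thin}(b). The second contradicts Proposition \ref{thin}(a), because $V_h$ is a subalgebra and \eqref{korn} holds on $H$. So $\fg_h$ is irreducible for small $h$.

\smallskip
{\sc An element of bounded rank.} Take $\zeta$ and $n\geq3$ from Lemma \ref{traces}(a), and $Y_h\in\fg_h$ from Lemma \ref{conv}. The eigenvalues $y_i$ of $Y_h$ satisfy $\sum|y_i|^2\leq C$, while $|\sum y_i^n|$ is bounded away from zero. Hence $\max|y_i|\geq c>0$. At most $4C/c^2$ of the eigenvalues have modulus at least $c/2$.

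So there is an open annulus in $\{c/2\leq|z|\leq c\}$, of width $\gamma>0$ independent of $h$, that contains no eigenvalue. There are eigenvalues on both sides of it. The generalized eigenspaces belonging to one side span a proper nonzero subspace, and this subspace is not invariant under $\fg_h$.

A generalized eigenvector $Y'\in\fg_h$ of $\operatorname{ad}Y_h$, with eigenvalue $\mu$, maps the generalized eigenspace of $y$ into that of $y+\mu$. Therefore there is such a $Y'\neq0$ with $|\mu|\geq\gamma$. For each $y$, one of $y$ and $y+\mu$ has modulus at least $\gamma/2$. Thus
$$\operatorname{rank}Y'\leq2\,\#\{i\mid|y_i|\geq\gamma/2\}\leq8C/\gamma^2.$$
Lemma \ref{rep} now applies, with $r$ independent of $h$.

\smallskip
{\sc The second factor.} The space $Z_h=\{a\in H^h\mid B_a\in\fg_1\}$ has codimension at most $4r^2$. For $0\neq z\in V_2$, the subspace $V_1\otimes z$ is invariant under $B_a$ for all $a\in Z_h$. Its dimension is $\dim H^h/\dim V_2$. If $\dim V_2\geq2$ along a subsequence, this contradicts Lemma \ref{zeroone}. So $\fg_h$ is $\mathfrak{sl}(H^h)$, $\mathfrak{so}(H^h)$ or $\mathfrak{sp}(H^h)$ for small $h$.

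\smallskip
{\sc Invariant forms.} In the last two cases, transposition with respect to the invariant form gives
$$\tr(Y_9\cdots Y_1)=-\tr(Y_1\cdots Y_9)\qquad\text{for all }Y_1,\dots,Y_9\in\fg_h.$$
For small $h$, this contradicts Lemmas \ref{traces}(b) and \ref{conv}.
\end{proof}

\chapter{Exact Controllability. Random Forcing.}\label{Ch:C}

\section{The Controllability Theorems.}

\begin{Theorem}\label{T:con}
Let $X$ be a closed connected oriented Riemannian manifold of dimension $2$ or $3$, and let $H$ be as in {\rm(I)} or {\rm(II)}. Let $G=H_{\Lambda_0}$ and $\Lambda\geq\Lambda_0$. For all $\nu\geq0$, $F\in H$, $T>0$ and $u_0,u_1\in H_\Lambda$, there is a piecewise constant control with values in $G$ that steers \eqref{gal} from $u_0$ to $u_1$ in time $T$.

The same holds for every smoothly saturating $G$ when $\Lambda\geq\Lambda(G)$.
\end{Theorem}

Let $\mathbb S_v$ denote the time-$T$ solution map of \eqref{gal} for the control $v$. It is defined on all of $H_\Lambda$, by the energy estimate. By Lemma \ref{steady}, its Jacobian determinant does not depend on $v$ and equals
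$$\kappa:=\exp\Big(-\nu T\sum_{\omega_j\leq\Lambda}\omega_j^2\Big).$$

\begin{Theorem}\label{T:jet}
Assume that $\Delta\cK\subseteq\cK$, and let $H$ be as in {\rm(II)}. Let $G=H_{\Lambda_0}$ and $\Lambda\geq\Lambda_1$. Let $\nu\geq0$, $F\in H$, $T>0$ and $u_0,u_1\in H_\Lambda$, and let $J_1$ be any linear map of $H_\Lambda$ with determinant $\kappa$. Then there is a piecewise constant control $v$ with values in $G$ such that
$$\mathbb S_v(u_0)=u_1,\qquad D\mathbb S_v(u_0)=J_1.$$
\end{Theorem}

We prove the two theorems together. We first treat the Euler system
\begin{equation}\label{euler}
\dot w=-\tfrac12B_ww+v,\qquad\dot J=-B_wJ,\qquad v\in\Pi_\Lambda G,
\end{equation}
on the connected manifold $\mathcal X=H_\Lambda\times SL(H_\Lambda)$. For Theorem \ref{T:con}, omit $J$ throughout and take $\mathcal X=H_\Lambda$. Time reversal and fast time scaling are used as is customary for the Euler equation; see \cite{Cor}.

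\section{Lie Rank. The Euler System.}

Let $f$ be the drift of \eqref{euler}, and regard $c,c'\in H_\Lambda$ as constant vector fields. Then
\begin{equation}\label{brackets}
[c,f]=-(B_cw,\,B_cJ),\qquad[c',[c,f]]=-(B_cc',\,0).
\end{equation}
By the second formula and Theorem \ref{T:sat}, the Lie algebra of the system contains all constant fields $(c,0)$. In the setting of Theorem \ref{T:jet}, the first formula and Theorem \ref{T:sl} show that it also contains $(Yw,YJ)$ for every $Y\in\mathfrak{sl}(H_\Lambda)$. So the system has full Lie rank at every point of $\mathcal X$.

\begin{Lemma}\label{eulercon}
Any two points of $\mathcal X$ can be joined by a trajectory of \eqref{euler} with piecewise constant control.
\end{Lemma}
\begin{proof}
The free equation for $w$ preserves $\|w\|$. By Lemma \ref{steady}, it also preserves volume. So its recurrent points are dense. A control-affine system with full Lie rank, unconstrained controls and such a drift is controllable; see \cite{Lob} and \cite[Ch.~8]{AgS}. This proves the lemma for the variable $w$.

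Call $J(\tau)J(0)^{-1}$ the \emph{monodromy} of a trajectory $w(t)$, $0\leq t\leq\tau$. The curve $-w(\tau-t)$ is also a trajectory, with control $v(\tau-t)$, and it has the inverse monodromy. Hence the monodromies of the loops based at $0$ form a group.

Consider a trajectory from $w_0$ to $w_1$ with monodromy $\beta$. Choose trajectories from $0$ to $w_0$ and from $w_1$ to $0$, with monodromies $\alpha$ and $\gamma$. Go from $w_1$ to $0$, follow a loop with monodromy $(\gamma\beta\alpha)^{-1}$, and then go to $w_0$. The total monodromy is $\alpha(\gamma\beta\alpha)^{-1}\gamma=\beta^{-1}$.

Thus every motion in $\mathcal X$ can be undone, and the attainable sets are the orbits. By the Rashevsky--Chow theorem there is only one orbit.
\end{proof}

\section{Proof of Theorems \ref{T:con} and \ref{T:jet}.}

Put $J_0=D\mathbb S_0(u_0)$, $J_*=J_1J_0^{-1}$ and $m=\dim\mathcal X$. Note that $J_*\in SL(H_\Lambda)$. Since the Lie rank is full, Krener's construction \cite[Ch.~8]{AgS} gives $m$ constant controls and durations $s^0\in(0,\infty)^m$ with the following property. If we apply these controls in succession, starting from $(0,I)$, then the end point is a local diffeomorphism of the durations $s$ near $s^0$.

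By Lemma \ref{eulercon}, we may append a fixed control so that the end point for $s=s^0$ becomes $(0,J_*)$. Denote the resulting control by $v^s$, its duration by $\tau(s)$, and its end point by $\Psi(s)$. The map $\Psi$ is a local diffeomorphism at $s^0$.

For small $\varepsilon>0$ put $t_0=T-\varepsilon\tau(s)$, and apply to \eqref{gal} the control
$$v(t)=0\quad\text{on }[0,t_0),\qquad v(t)=\varepsilon^{-2}v^s\big((t-t_0)/\varepsilon\big)\quad\text{on }[t_0,T].$$
Its values lie in $\Pi_\Lambda G$, so it is the projection of a piecewise constant control with values in $G$. The function $w(t)=\varepsilon u(t_0+\varepsilon t)$ and the fundamental matrix on the last interval satisfy
\begin{align*}
\dot w&=-\tfrac12B_ww+v^s-\varepsilon\nu\Delta w+\varepsilon^2\Pi_\Lambda F,&w(0)&=O(\varepsilon),\\
\dot J&=-(B_w+\varepsilon\nu\Delta)J,&J(0)&=I.
\end{align*}
The fundamental matrix on $[0,t_0]$ tends to $J_0$. Therefore the continuous maps
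$$\Psi_\varepsilon(s):=\big(\varepsilon(\mathbb S_v(u_0)-u_1),\ D\mathbb S_v(u_0)J_0^{-1}\big)\in\mathcal X$$
converge to $\Psi$ uniformly near $s^0$. By the stability of the Brouwer degree, $\Psi_\varepsilon$ takes the value $(0,J_*)$ when $\varepsilon$ is small. The corresponding control has the required properties.\qed

\section{Positive Lyapunov Exponent.}

We use the following result of \cite{BBP}. It combines Theorem 1.13, Lemma 1.14 and Remark 1.2 of the arXiv version. Consider on $\mathbb R^N$ the equation
$$dx=(f(x)-\nu Ax)\,dt+\sum_kX_k\,dW_k,$$
where $A$ is symmetric and positive definite, the $X_k$ are constant vectors, and the $W_k$ are independent Brownian motions. Assume the following.
\begin{itemize}
\item The field $f$ is nonzero and homogeneous quadratic, with $\operatorname{div}f=0$ and $x\cdot f(x)=0$.
\item The span of the $X_k$ has a basis consisting of zeros of $f$.
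\item The $X_k$ generate all constant fields under the operation $(c,c')\mapsto[c',[c,f]]$.
\item The matrices $\partial_1Df,\dots,\partial_NDf$ generate $\mathfrak{sl}(\mathbb R^N)$.
\end{itemize}
Then there is a unique stationary measure for each $\nu>0$, and the top Lyapunov exponent $\lambda(\nu)$ satisfies $\lambda(\nu)/\nu\to+\infty$ as $\nu\to0$.

\begin{Theorem}\label{T:chaos}
Assume that $\Delta\cK\subseteq\cK$, let $H$ be as in {\rm(II)}, and fix $\Lambda\geq\Lambda_1$. Let $A$ be a symmetric positive definite operator on $H_\Lambda$, and let $q_j\neq0$ be real numbers. Then the equation
$$du+(\Pi_\Lambda\nabla_uu+\nu Au)\,dt=\sum_{\omega_j\leq\Lambda_0}q_je_j\,dW_j$$
has a unique stationary measure for every $\nu>0$. Its top Lyapunov exponent satisfies $\lambda(\nu)/\nu\to+\infty$ as $\nu\to0$. In particular, $\lambda(\nu)>0$ for all sufficiently small $\nu>0$.
\end{Theorem}
\begin{proof}
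Take $f(u)=-\frac12B_uu$, so that $(f(u),u)=0$. Lemma \ref{steady} gives $\operatorname{div}f=0$ and the second hypothesis. The third follows from \eqref{brackets} and Theorem \ref{T:sat}(a). Theorem \ref{T:sl} gives the fourth, and it also shows that $f\neq0$.
\end{proof}

One may take $A=\Delta$ when $H$ contains no nonzero harmonic field, as on round spheres and flat tori. In general one may take $A=\Delta+\alpha$ with $\alpha>0$. The forced modes do not depend on $\Lambda$, but the range of viscosities for which $\lambda(\nu)>0$ may depend on it.

\begin{thebibliography}{99}
\bibitem{AgS} A. A. Agrachev, Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{AS05} A. A. Agrachev, A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{AS08} A. A. Agrachev, A. V. Sarychev, \emph{Solid controllability in fluid dynamics}, in Instability in Models Connected with Fluid Flows I, Springer, 2008; arXiv:math/0701818.
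\bibitem{BBP} J. Bedrossian, A. Blumenthal, S. Punshon-Smith, \emph{A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations}, Invent. Math. 227 (2022); arXiv:2007.15827.
\bibitem{BP} J. Bedrossian, S. Punshon-Smith, \emph{Chaos in stochastic 2d Galerkin-Navier-Stokes}, Comm. Math. Phys. 405 (2024); arXiv:2106.13748.
\bibitem{Cor} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{EM} W. E, J. C. Mattingly, \emph{Ergodicity for the Navier--Stokes equation with degenerate random forcing: finite-dimensional approximation}, Comm. Pure Appl. Math. 54 (2001), 1386--1402.
\bibitem{FV} S. Friedlander, M. M. Vishik, \emph{Instability criteria for the flow of an inviscid incompressible fluid}, Phys. Rev. Lett. 66 (1991), 2204--2206.
\bibitem{FH} W. Fulton, J. Harris, \emph{Representation Theory: A First Course}, Springer, 1991.
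\bibitem{GS} R. M. Guralnick, J. Saxl, \emph{Generation of finite almost simple groups by conjugates}, J. Algebra 268 (2003), 519--571.
\bibitem{HS} M. Hairer, D. Stacy, \emph{Asymptotics of Lyapunov exponents and phase transitions for fluids with degenerate forcing}, arXiv:2607.05097.
\bibitem{LH} A. Lifschitz, E. Hameiri, \emph{Local stability conditions in fluid dynamics}, Phys. Fluids A 3 (1991), 2644--2651.
\bibitem{Lob} C. Lobry, \emph{Controllability of nonlinear systems on compact manifolds}, SIAM J. Control 12 (1974), 1--4.
\bibitem{PR} D. Phan, S. S. Rodrigues, \emph{Approximate controllability for Navier--Stokes equations in 3D rectangles under Lions boundary conditions}, arXiv:1712.04900.
\bibitem{Rod} S. S. Rodrigues, \emph{Navier-Stokes equation on the rectangle}, arXiv:math/0504323.
\bibitem{Rom} M. Romito, \emph{Ergodicity of the finite dimensional approximation of the 3D Navier--Stokes equations forced by a degenerate noise}, J. Stat. Phys. 114 (2004); arXiv:math/0210082.
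\bibitem{Tay} M. E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.
\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
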